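# A Square-Root Law for Imitating a Privileged Reference in Active Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that acquire information are often trained by imitating a reference that knows something unavailable at test time, such as the label. We determine what this privilege costs. Suppose the reference knows a variable that equals $z$ with probability $p_z$, acquires $k_z$ parts on average in that case, and ignores parts it did not request. For every data distribution, the policy that samples from the conditional law of the reference's next request collects all of the reference's parts within $(\sum_z\sqrt{p_zk_z})^2$ steps in expectation. No test-time policy has a better worst case: the bound is asymptotically tight, with constant one, as the $k_z$ are scaled up. An excess log loss of $r$ per step multiplies it by at most $e^r$.

We then turn to prediction. For label-aware references and the Bayes predictor, we characterize the nondegenerate proper losses under which imitation stays within a constant factor of the reference's loss plus cost, for a fixed number of classes. If instead the reference sees the whole input and certifies a classifier's output with $k$ parts on average, then $t$ steps of exact imitation recover that output with error at most $k/\sqrt t$. This rate is optimal up to a constant.

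## 1 Introduction

An agent that pays for its observations must decide what to observe next. During training the complete example is available, so a reference policy can use privileged knowledge to demonstrate good choices. He, Mineiro and Karampatziakis (2016) proposed learning acquisition policies from such demonstrations. They argued that acquisition has enough structure to make general reinforcement learning unnecessary.

Their guarantee grows with the horizon and with the rate at which the learner disagrees with the reference. When the reference knows the label, this rate can stay large even with unlimited data and an unrestricted learner. The difficulty is real in general control problems, where perfect imitation of an expert with one hidden bit can take exponentially longer than the expert. It is therefore unclear why imitation should work for acquisition.

We show that, in a precise sense, it works as well as anything can. The relevant structure is that an unwanted acquisition never undoes a wanted one. We measure the *cover time*, the number of steps until the learner holds every part that the reference would have acquired. Our results on cover time hold for arbitrary distributions on finite sets.

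- The ideal log-loss imitator has expected cover time at most $\Psi=(\sum_z\sqrt{p_zk_z})^2$ (Theorem 1). Imitation errors do not compound (Corollary 1).
- No test-time policy improves on $\Psi$ in the worst case. Among ways of turning the ideal imitator's prediction into an action, only sampling attains it (Theorem 2).
- On every instance, the imitator is within a factor of two of every fixed acquisition order, and of a larger class of adaptive schedules (Theorem 3).

Section 6 converts coverage into guarantees on task loss for two kinds of reference: those that know the label, and those that see the input and certify a prediction. Some restriction is necessary. The greedy reference of He et al. inspects values before choosing them, and it can report a loss that no test-time policy approaches at any price.

## 2 Related Work

The analysis of He et al. (2016) rests on learning to search (Chang et al., 2015). Like DAgger (Ross et al., 2011), it charges for disagreement with the reference, including disagreement that cannot be avoided. Foster et al. (2024) give horizon-independent guarantees for log-loss cloning when the expert has no private information.

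With a privileged expert, imitation converges to the expert's policy averaged over the hidden variable (Weihs et al., 2021; Warrington et al., 2021). Positive results assume, for example, that this variable becomes identifiable (Swamy et al., 2022), that the state can be filtered deterministically (Cai et al., 2024), or that the utility is adaptive submodular (Choudhury et al., 2017). Meng et al. (2026) distill a privileged teacher for feature acquisition and measure how much of its ranking is recoverable. Our cover-time bounds need none of these assumptions.

The averaged policy is a form of Thompson sampling. Our proofs use the exchangeability of the true and sampled hypotheses, as do Russo and Van Roy (2016).

Sums of square roots are familiar from guessing and search (Arikan, 1996; Press, 2009). Interleaving one verifier per label is standard in function evaluation (Kaplan et al., 2005). A designer who knows every $p_zk_z$ and can execute the reference for every $z$ can attain $\Psi$ by sharing time among these executions. Our contribution is that plain imitation attains it without being given the $k_z$, however the observations move the posterior.

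Without observations, the imitator resembles weighted round robin, for which a factor of two is known in scheduling (Motwani et al., 1994; Kim and Chwa, 2003; Jäger and Warode, 2024). Theorem 3 obtains that factor with arbitrary feedback and adaptive requests.

Theorem 6 uses the certificate intersection argument of Blum and Impagliazzo (1987); Smyth (2002) gives an average-case counterpart. The soundness measure in Theorem 4 follows Merlin–Arthur classifiers (Wäldchen et al., 2024). That a selector can encode a prediction in its selections was observed by Jethani et al. (2021).

## 3 Acquisition with Privileged Information

An example $(X,Y,Z)$ is drawn from an arbitrary distribution on a finite set. The input $X=(X_1,\ldots,X_n)$ consists of parts of unit cost. The label is $Y$, and $Z$ is the privileged variable, which takes $K$ values.

A *state* $s$ is a set of acquired parts together with their values. An *acquisition rule* starts at $s_0=\emptyset$. At step $t$ it draws a new part from a distribution $\pi_t$ that depends only on its history and independent randomness. A *test-time policy* is an acquisition rule with a stopping time $\tau$ of that history. For the analysis, the rule continues until all parts are acquired.

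Because choices depend only on observations, conditioning the example on the history is the same as conditioning it on the values in $s_t$. We use this fact throughout.

## 4 Learning to Cover the Reference

**Reference policy.** A reference is a family $(\rho_z)$ of deterministic test-time policies, that is, decision trees. On an example it runs $\rho_Z$. It is *label-aware* if $Z=Y$. A reference that sees the whole example also has this form, with $Z$ equal to the list of parts it selects.

Let $S_z$ be the set acquired by $\rho_z$ on $X$. Put $p_z=P(Z=z)$ and $k_z=\mathbb E[|S_z|\mid Z=z]$, and define

$$
\Psi=\Big(\sum_z\sqrt{p_zk_z}\Big)^2\ \le\ K\,\mathbb E|S_Z|.
$$

**Replay.** The learner visits states that the reference would never visit. To obtain advice at $s$, run $\rho_z$ from its root, answering its requests from $s$. Let $a_z(s)$ be the first requested part missing from $s$, or STOP if the tree halts. Thus the reference ignores parts it did not request. All our guarantees for imitation use this convention.

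**Cover time.** Let $T$ be the first $t$ with $a_Z(s_t)=\mathrm{STOP}$. Equivalently, it is the first time that the learner holds all of $S_Z$.

**Training.** Run the learner, label its states by $a_Z(s)$, and minimize log loss. The population minimizer is

$$
\mu_s(a)=P(a_Z(s)=a\mid s).
$$

Write $\mu_t=\mu_{s_t}$ and $m_t=1-\mu_t(\mathrm{STOP})$. Then $m_t$ is the conditional probability that $T>t$. Let $\bar\mu_t$ be $\mu_t$ conditioned on not stopping, chosen arbitrarily if $m_t=0$. The *imitator* is the acquisition rule $\pi_t=\bar\mu_t$.

A learned model $\hat\mu$ is deployed as follows.

> **Algorithm 1: IMITATE**$(\hat\mu)$
> 1. Set $s\leftarrow\emptyset$.
> 2. If $\hat\mu_s(\mathrm{STOP})\ge1/2$, return $s$.
> 3. Draw a missing part from $\hat\mu_s$ conditioned on not stopping, acquire it, and go to step 2.

## 5 Analysis

We measure agreement between two action distributions by their *fidelity*,

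$$
F(\pi,\nu)=\Big(\sum_a\sqrt{\pi(a)\nu(a)}\Big)^2.
$$

It lies in $[0,1]$ and equals one exactly when $\pi=\nu$.

**Theorem 1.** *For every distribution, reference and acquisition rule,*

$$
\mathbb E\sum_{t<T}F(\pi_t,\bar\mu_t)\le\Psi .
$$

*In particular, the imitator satisfies $\mathbb ET\le\Psi$.*

*Proof.* Set $\pi_t(\mathrm{STOP})=0$ and

$$
u_t(z)=P(Z=z\mid s_t)\,\pi_t(a_z(s_t)).
$$

This is the conditional probability that $Z=z$ and step $t$ acquires the pending request of $\rho_z$. Each such step acquires a new element of $S_z$. Hence

$$
\mathbb E\sum_t u_t(z)\le p_zk_z. \tag{1}
$$

Let $b_t=\sum_a\sqrt{\pi_t(a)\mu_t(a)}$. Grouping the values of $z$ by their pending request gives

$$
b_t=\sum_a\Big(\sum_{z:\,a_z(s_t)=a}u_t(z)\Big)^{1/2}\le\sum_z\sqrt{u_t(z)}.
$$

Apply the triangle inequality for the norm $\|v\|=(\mathbb E\sum_t v_t^2)^{1/2}$, followed by (1):

$$
\|b\|\le\sum_z\big\|\sqrt{u(z)}\big\|\le\sqrt\Psi. \tag{2}
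$$

Finally, $b_t^2=m_tF(\pi_t,\bar\mu_t)$, and $m_t$ is the conditional probability of $T>t$. So $\|b\|^2$ is the left side of the claim. ∎

The theorem gives a reduction in terms of *excess* loss. The unavoidable uncertainty about the reference's action is already paid for by $\Psi$.

**Corollary 1.**

*(a) Suppose $\mathbb E\sum_{t<T}\mathrm{KL}(\bar\mu_t\|\pi_t)\le r\,\mathbb ET$ on the rule's own trajectories. Then $\mathbb ET\le e^r\Psi$.*

*(b) Suppose a finite class $\Pi$ of state-dependent acquisition rules contains the imitator. An online learner that receives the reference's advice after each of $N$ independent examples can ensure*

$$
\frac1N\sum_{i=1}^N\mathbb ET_i\le\Psi+\frac{n\ln|\Pi|}{N}.
$$

*Proof.* Jensen's inequality gives $F(\pi,\nu)\ge e^{-\mathrm{KL}(\nu\|\pi)}$. A second application, over the steps before $T$, bounds the left side of Theorem 1 below by $e^{-r}\mathbb ET$. This proves (a).

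For (b), let $f_i(\pi)$ be the total log loss of $\pi$ on the advice at steps $t<T_i$ of episode $i$. Use exponential weights (Cesa-Bianchi and Lugosi, 2006): at each state, $\pi^i$ mixes the members of $\Pi$ with weights proportional to $\exp(-\sum_{j<i}f_j(\pi)/n)$.

The function $e^{-f_i/n}$ is concave in $\pi$, since it is a product of at most $n$ probabilities, each raised to the power $1/n$. The total weight is therefore multiplied by at most $e^{-f_i(\pi^i)/n}$ in episode $i$. Comparing it with the imitator's weight yields

$$
\sum_i\big(f_i(\pi^i)-f_i(\bar\mu)\big)\le n\ln|\Pi|.
$$

The expectation of the $i$th term is $\mathbb E\sum_{t<T_i}\mathrm{KL}(\bar\mu_t\|\pi^i_t)$. Now use $F\ge1-\mathrm{KL}$ in Theorem 1, conditionally on earlier episodes. ∎

Both $\Psi$ and the fidelity are exact. To state this, call $\mathcal D$ a *decoder* if it maps each positive probability vector to a probability vector of the same length. It defines an acquisition rule when applied to the positive entries of $\bar\mu_t$, listed by part index. Examples are sampling, changing the temperature, and choosing the most likely action.

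**Theorem 2.**

*(a) Fix $K\ge2$, a positive probability vector $p$, and positive numbers $v_z$. As $L\to\infty$, there are instances with label distribution $p$ and label-aware references satisfying $k_z=(1+o(1))Lv_z$. The reference's observations determine $Y$. Every test-time policy that always covers the reference, or always determines $Y$, acquires at least $(1-o(1))\Psi$ parts in expectation.*

*(b) For any decoder, the supremum of $\mathbb ET/\Psi$ over instances with at most $K$ privileged values and $\Psi>0$ equals*

$$
\sup_\nu\frac1{F(\mathcal D(\nu),\nu)},
$$

*where $\nu$ ranges over positive probability vectors of length at most $K$.*

*Proof.* (a) Put

$$
N_z=\lceil L^2\sqrt{p_zv_z}\rceil,\qquad N=\sum_zN_z,\qquad c=2/L^3.
$$

The parts are one hint and $K$ groups of boxes. Group $z$ has $N_z$ main boxes and $N$ spare boxes. At most one box is marked. Each main box is marked with probability $c$, and each spare box with probability $N^{-3}$.

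When a box is marked, $Y$ is its group and the hint is blank. Otherwise the hint displays $Y$. Marked examples have total probability $O(1/L)$, so for large $L$ the remaining probability can be assigned to give $Y$ the law $p$.

The tree $\rho_z$ reads the hint. If it is blank, the tree searches group $z$, main boxes first, until it finds the mark or exhausts the group. Thus

$$
p_zk_z=p_z+cN_z(N_z+1)/2+o(1)=(1+o(1))Lp_zv_z .
$$

Give a test-time policy the hint for free and fix its randomness. On marked examples it opens boxes in a fixed order until it finds the mark or stops. To cover the reference, it must find the mark. To determine $Y$ without finding it, it must exhaust a group, which takes more than $N$ steps.

In either case, for each $j\le N$, at most $j$ locations of the mark lead to a cost of at most $j$. The main boxes alone therefore contribute at least

$$
c(1+\cdots+N)\ge L\Big(\sum_z\sqrt{p_zv_z}\Big)^2=(1-o(1))\Psi .
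$$

(b) The upper bound is Theorem 1. For the lower bound, fix $\nu$ and let $\pi=\mathcal D(\nu)$. Let $Z\sim\nu$ and let the input be constant. Tree $\rho_z$ reads its own block of $k_z=\lfloor L\pi_z\rfloor+1$ consecutive parts, with the blocks arranged in order of $z$.

Until some block is exhausted, the decoder's input is $\nu$, so it selects blocks independently according to $\pi$. For every $\varepsilon>0$, the law of large numbers shows that no block is exhausted within $(1-\varepsilon)L$ steps, with probability tending to one. Hence $\mathbb ET\ge(1-o(1))L$, whereas $\Psi=(1+o(1))L\,F(\pi,\nu)$. ∎

Thus sampling is the only decoder with worst-case ratio one. Choosing the most likely action has ratio $K$.

We next give a guarantee on every individual instance. Assign distinct real numbers to the internal nodes of all the trees $\rho_z$. The resulting *priority schedule* keeps a pointer in each tree, initially at its root. It repeatedly serves the pointed-to node with the smallest number, acquires its part if necessary, and advances that pointer. Let $D$ be the number of distinct parts acquired by the time the pointer in $\rho_Z$ reaches a leaf. The numbers may be chosen with full knowledge of the distribution.

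**Theorem 3.** *The imitator satisfies $\mathbb ET\le2\,\mathbb ED$ for every priority schedule. In particular, its expected cover time is at most twice that of any fixed order of the parts. The factor two cannot be improved.*

*Proof.* The *level* of a node is the largest number on the path from its root to it. Let $U(x,z)$ be the level of the last internal node visited by $\rho_z$ on $x$, or $-\infty$ if there is none.

Consider the nodes visited on $X$ by any of the trees. Let $A$ be the set of parts requested by those with level at most $U(X,Z)$. When the schedule serves the node numbered $U(X,Z)$, it has already served all such nodes in the other trees. It serves the remaining ones before $\rho_Z$ halts. Thus $|A|\le D$.

Implement step $t$ of the imitator by drawing $(X',Z')$ from the posterior given $s_t$, conditioned on $a_{Z'}(s_t)\ne\mathrm{STOP}$, and acquiring $a_{Z'}(s_t)$. Given the history and $T>t$, the pairs $(X,Z)$ and $(X',Z')$ are independent and identically distributed. So $U(X',Z')\le U(X,Z)$ with probability at least $1/2$.

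The pending node of $\rho_{Z'}$ is visited on both $X$ and $X'$, since both agree with $s_t$. Its level is at most $U(X',Z')$. On the event above, the step therefore acquires a new element of $A$. Summing over steps gives $\mathbb ET/2\le\mathbb E|A|$.

For a fixed order, rank the nodes by the position of their requested part, breaking ties arbitrarily. Before $\rho_Z$ halts, the schedule never goes beyond the last position occupied by $S_Z$. So $D$ is at most the cover time of that order.

Finally, use the instance of Theorem 2(b) with $\pi=\nu$ uniform. The imitator takes $(1-o(1))L$ steps. Reading the blocks in order takes $(1+o(1))L(K+1)/(2K)$ on average. Let $L$ and then $K$ grow. ∎

**Discussion.** Inequality (1) is the property of acquisition that matters. For contrast, consider a lock that opens after a hidden bit is entered $k$ times consecutively, with no earlier feedback. The expert needs $k$ steps, and $\Psi=2k$. The imitator tosses fair coins until it produces $k$ equal bits in a row, which takes $2^k-1$ steps on average. Here following one expert erases the progress of the other.

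Cost-sensitive imitation does not attain the law either. If only acquisitions are charged, minimizing the replayed reference's expected cost-to-go selects the missing part most likely to lie in $S_Z$. Take the instance of Theorem 2(b) with $\pi=(1,0,\ldots,0)$, and let $\nu_1$ be the unique largest entry, slightly above $1/K$. This rule then has $\mathbb ET/\Psi$ arbitrarily close to $K$.

## 6 Applications

### 6.1 References That Know the Label

Throughout this subsection $Z=Y$ and $K\ge2$. We first allow an arbitrary classifier $h$ on states and an imperfectly learned selector.

Say that $\rho_y$ *succeeds* if $h$ predicts $y$ at its final state. Define

$$
\alpha=P(\rho_Y\text{ does not succeed}),\qquad
\beta=P(\rho_y\text{ succeeds for some }y\ne Y).
$$

The first is the reference's error rate. The second measures whether it could also make a case for a false label. Both can be estimated on training examples.

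After Algorithm 1 stops, predict any label whose replay halts and succeeds. If there is none, predict arbitrarily.

**Theorem 4.** *Let $R=\mathbb E\sum_{t\le\tau}\mathrm{KL}(\mu_t\|\hat\mu_t)$ be the excess log loss of Algorithm 1 on its own trajectories. Then*

$$
\mathbb E\tau\le2(\sqrt\Psi+\sqrt R)^2,\qquad
P(\text{error})\le4\alpha+\beta+8R .
$$

*Proof.* Write $e_t=\mathrm{KL}(\mu_t\|\hat\mu_t)$. For $t<\tau$, the stopping rule gives $\sum_a\sqrt{\pi_t(a)\hat\mu_t(a)}>2^{-1/2}$. Also $\sum_a(\sqrt{\mu_t(a)}-\sqrt{\hat\mu_t(a)})^2\le e_t$. By Cauchy–Schwarz,

$$
2^{-1/2}\le b_t+\sqrt{e_t}.
$$

Taking norms over $t<\tau$ and using (2) proves the first claim.

Pinsker's inequality shows that $m_\tau>3/4$ implies $e_\tau\ge1/8$. This event has probability at most $8R$.

Let $E$ be the event that $m_\tau\le3/4$ and no replay halts and succeeds. It is determined by the final state. Given $E$, the true label's replay halts with probability at least $1/4$, and in that case it does not succeed. Hence $P(E)\le4\alpha$. Outside these two events, an error requires a false label to succeed. ∎

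For the Bayes predictor, the loss alone can prevent the reference from gaining too much. Let $h(s)=P(Y=\cdot\mid s)$. Let $\ell(q,y)\ge0$ be a proper loss, with Bayes risk

$$
H(q)=\sum_yq_y\ell(q,y)=\min_{q'}\sum_yq_y\ell(q',y),
$$

where $0\cdot\infty=0$. The function $H$ is concave. Call the loss *nondegenerate* if $H$ is bounded and vanishes exactly at the point masses $\mathbf e_y$.

Following He et al. (2016), let $J$ be expected task loss plus $\lambda>0$ times expected acquisition cost. Write $J^*$ for the reference's objective and $L^*$ for its task loss. *Exact imitation* is Algorithm 1 with $\hat\mu=\mu$, followed by $h$.

**Theorem 5.** *Exact imitation acquires at most $2\Psi$ parts in expectation.*

*(a) For a nondegenerate proper loss on $K$ classes, the following are equivalent. Constants may depend on the loss and $K$, but not on the distribution, $n$, $\lambda$ or the label-aware reference.*

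1. *There is a constant $C$ such that some test-time policy always has $J\le CJ^*$.*
2. *There is a constant $C$ such that exact imitation always has $J\le CJ^*$.*
3. *There is a finite $\kappa$ such that $\ell(q,y)\ge H(q)/\kappa$ for all $q,y$.*

*(b) For log loss and $L^*\le1/4$, exact imitation has task loss at most*

$$
L^*+2L^*\ln\frac{K}{2L^*}.
$$

*For every $\delta\in(0,1/2)$ there is a binary instance with $J^*\le2\delta$ on which every test-time policy has $J\ge\delta\ln(1/\delta)$.*

*Proof.* Since $m_t>1/2$ before stopping, $\mathbb E\tau/2\le\mathbb E\sum_tm_t=\mathbb ET\le\Psi$.

*Transferring loss.* Let $s$ be the learner's final state, $q=h(s)$, and $B=\{y:a_y(s)=\mathrm{STOP}\}$. Then $q(B)=1-m$, where $m=m_\tau\le1/2$. Let $s^y$ be the final state of $\rho_y$. For every nonnegative concave $g$,

$$
\mathbb E[\mathbf 1_{y\in B}\,g(q)]\le\mathbb E\,g(h(s\cup s^y))\le\mathbb E\,g(h(s^y)). \tag{3}
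$$

The first inequality holds because $s\cup s^y=s$ when $y\in B$. For the second, the union is produced by a test-time policy that runs the learner and then $\rho_y$. Its history determines $s^y$, so $\mathbb E[h(s\cup s^y)\mid s^y]=h(s^y)$, and Jensen's inequality applies.

Conditioning on $s^y$ also gives

$$
L^*=\sum_y\mathbb E\big[h(s^y)_y\,\ell(h(s^y),y)\big]. \tag{4}
$$

*Monotonicity.* If $v'=(1-\delta)\mathbf e_y+\delta v$ with $0<\delta<1$, then

$$
\ell(v',y)\le\ell(v,y). \tag{5}
$$

Indeed, properness gives

$$
(1-\delta)\ell(v',y)+\delta H(v)\le H(v')\le(1-\delta)\ell(v,y)+\delta H(v).
$$

*Condition 3 implies condition 2.* Put

$$
M=\sup H,\qquad \eta=\min_{y\ne y'}H\big((\mathbf e_y+\mathbf e_{y'})/2\big)>0 .
$$

If $v_y\ge1/2$, then $v_y\ell(v,y)\ge H(v)/(2\kappa)$. If $v_y<1/2$, move toward $\mathbf e_y$ until the $y$ coordinate is $1/2$. The resulting point has Bayes risk at least $\eta$ by concavity. So (5) gives $\ell(v,y)\ge\eta/\kappa$.

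Consequently the concave function $g_y(v)=\min\{H(v),Mv_y\}$ satisfies

$$
g_y(v)\le\kappa'v_y\ell(v,y),\qquad \kappa'=\kappa\max\{2,M/\eta\}.
$$

Moreover, $\sum_{y\in B}g_y(q)\ge\min\{H(q),M/2\}\ge H(q)/2$. Equations (3) and (4) yield $\mathbb EH(q)\le2\kappa'L^*$. Together with the cost bound, this gives $J\le2\max\{K,\kappa'\}J^*$.

*Condition 1 implies condition 3.* Suppose $H(v)>0$ and $\ell(v,y)\le\delta^2H(v)$ for some $0<\delta<1$. Use the prior $v'=(1-\delta)\mathbf e_y+\delta v$ and a single part that reveals $Y$. Set $\lambda=H(v')$, which is at least $\delta H(v)$ by concavity. Every test-time policy has $J\ge\lambda$.

Let the reference stop immediately when $Y=y$, and buy the part otherwise. By (5),

$$
J^*\le\delta^2H(v)+\delta\lambda\le2\delta\lambda.
$$

If condition 3 fails, $\delta$ can be arbitrarily small, so condition 1 fails. Condition 2 trivially implies condition 1, which completes (a).

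*Log loss.* Let $G=\sum_{y\in B}q_y\ln(1/q_y)$. Each function $v_y\ln(1/v_y)$ is concave, so (3) and (4) give $\mathbb EG\le L^*$. Since $q_y\le1-m$ on $B$,

$$
G\ge(1-m)\ln\frac1{1-m}\ge m/2.
$$

Thus $\mathbb Em\le2L^*$. The labels outside $B$ contribute at most $m\ln(K/m)$ to $H(q)$. This function is concave and increasing on $[0,1/2]$, which proves the upper bound.

For the lower bound, use the one-part instance with prior $(1-\delta,\delta)$ and $\lambda$ equal to its entropy. Every test-time policy pays at least $\lambda\ge\delta\ln(1/\delta)$. The reference that buys only under the rare label pays

$$
(1-\delta)\ln\frac1{1-\delta}+\delta\lambda\le2\delta. \qquad ∎
$$

Log loss, Brier loss and 0-1 loss all violate condition 3 near a point mass. The exponential loss $\ell(q,y)=\sum_{y'\ne y}\sqrt{q_{y'}/q_y}$ satisfies it. It is proper by the arithmetic–geometric mean inequality, with $H(q)=(\sum_y\sqrt{q_y})^2-1$. Writing $Q=\sum_{y'\ne y}\sqrt{q_{y'}}$, we have $\ell(q,y)\ge Q$ and $H(q)\le Q(2+\sqrt K)$.

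The best label-aware reference is at least as good as every test-time policy. Under condition 3, its exact imitation is therefore a constant-factor approximation to the optimal adaptive policy, on every distribution. We make no claim that this reference is easy to compute.

### 6.2 References That Know the Input

A reference that inspects values before selecting them can mislead even the Bayes predictor. Let $Y$ be a fair sign and $\gamma=2^{-k/2}$. With probability $\gamma$, all parts equal $Y$. Otherwise they are fair signs independent of each other and of $Y$.

Run the greedy reference of He et al. for $k$ steps under log loss. It selects parts equal to $Y$. With probability tending to one as $n$ grows, it finds $k$ of them, and its loss is then at most $2^{-k}/\gamma=\gamma$. Yet every test-time policy has loss at least $(1-\gamma)\ln2$, even if it reads everything.

Requiring a certificate repairs this. Let $f$ be a classifier defined on the full product of the parts' alphabets. A set $S(x)$ is a *certificate* if every input agreeing with $x$ on $S(x)$ has the same value of $f$. Let the reference request $S(X)$ in uniformly random order, with $Z$ equal to that list.

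**Theorem 6.** *If $\mathbb E|S(X)|\le k$, then after $t\ge1$ steps of the imitator, the best prediction of $f(X)$ from its state has error at most $k/\sqrt t$. Conversely, for every $k\ge2$ and integer $t\ge k^2$, there is such an instance on which every test-time policy using at most $t$ parts has error at least $k/(32\sqrt t)$.*

*Proof.* At step $j$, draw $X'$ independently from the posterior given $s_j$. Its marginal law is that of $X$. Let $I$ indicate $f(X)\ne f(X')$, and put $d_j=\mathbb EI$. The Bayes error at step $j$ is at most $d_j$, because $1-\max_iq_i\le1-\sum_iq_i^2$ for every probability vector $q$.

If $I=1$, the two certificates share a part on which $X$ and $X'$ differ. Otherwise some input would satisfy both certificates. This part is not in $s_j$.

Under $\mu_j$, the requested part is a uniformly random missing element of $S(X')$. Conditioning on not stopping only increases the probability of each part. So the step acquires a new element of $S(X)$ with probability at least

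$$
\mathbb E\frac{I}{|S(X')|}\ge\frac{d_j^2}{k},
$$

by Cauchy–Schwarz, with $0/0=0$. Summing gives $\sum_{j<t}d_j^2\le k^2$. The Bayes error is nonincreasing, so the upper bound follows.

For the converse, let $d=\lceil\sqrt{8t}\rceil\le4\sqrt t$. The input is a flag and a $d\times d$ binary matrix. Let $f=1$ exactly when the flag is on and every row contains a one.

The flag is on with probability $(k-1)/d$. Independently, place a single one at a uniform position in each row. Then, with probability $1/2$, erase the one in a uniformly chosen row. There are certificates of size one when the flag is off and at most $d+1$ otherwise. Their mean size is at most $k$.

Condition on the flag being on, and run a policy on the unerased matrix. A query to a row with fewer than $d/2$ opened cells finds its one with probability at most $2/d$. At most $2t/d$ rows ever have $d/2$ or more opened cells. So the policy finds at most $4t/d$ ones in expectation.

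Its run changes under the erasure only if it finds the erased one. This has probability at most $4t/d^2\le1/2$. Its conditional error is therefore at least $1/4$, and its overall error is at least $(k-1)/(4d)\ge k/(32\sqrt t)$. ∎

## 7 Conclusion

In information acquisition, progress made for one value of a hidden variable survives actions taken for the others. With a replayed reference, this makes log-loss imitation asymptotically minimax optimal for cover time, and fidelity gives the exact worst-case price of decoding its predictions in any other way. Coverage leads to good predictions when the reference cannot cheaply support a false answer. A suitable loss or a certificate requirement ensures this.

The guarantees do not make imitation optimal on every instance. It never acquires an informative part that no version of the reference requests. A natural next question is how to construct efficient references that also demonstrate those acquisitions.
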